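# Asymptotic minimax estimation in semiparametric models over slowly shrinking neighborhoods

Claude

*Autonomous unpublished manuscript*

**Summary.** Park (1991) gave sufficient conditions for an estimator in a semiparametric model to be uniformly asymptotically normal over Hellinger balls of radius $cn^{-1/2}$, and left open whether breakdown on larger balls is unavoidable. We show that an estimator has this property if and only if it is efficient and insensitive to a Poisson number of outliers. From any such estimator we build one that keeps the property and is asymptotically minimax for subconvex losses of at most exponential growth. It also estimates Park's functional with error $o_p(r_n)$ on balls of unknown radius $n^{-1/2}\ll r_n\le\bar r_n$, where $\bar r_n\to0$ is preassigned and arbitrarily slow. If the parameter is Hellinger differentiable, the exact minimax constant for symmetric convex losses of such growth is attained at all these radii. Efficiency alone gives the approximations up to an arbitrarily small constant, which in general cannot be removed.

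## 1. Introduction

An efficient estimator behaves optimally at the model and under contiguous alternatives. An asymptotically minimax estimator must behave optimally over a whole neighborhood of the model. For Hellinger balls the second demand is stronger, because a sample from such a ball can contain observations with no relation to the model.

Beran (1981) constructed asymptotically minimax estimators over Hellinger balls of radius $cn^{-1/2}$ in parametric models; see also Rieder (1994). Park (1991) did so for semiparametric models. Kitamura et al. (2013) treated moment restriction models on balls of the same order. For larger departures, Donoho and Liu (1988) found the least possible Hellinger sensitivity of a functional in a parametric model. The estimators of Sart (2016) and Baraud et al. (2017) have risk bounds, up to constant factors, at every distance from the model. The existence of efficient estimators, without robustness, was characterized by Klaassen (1987).

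Park's main theorem concerns a one-step estimator. It requires a robust initial estimator, continuity of the efficient score, and five conditions on an estimated score. It covers dominated balls of radius $cn^{-1/2}$ and bounded losses. Park points out that his nonrandom truncation does not respond to the actual contamination, so that the estimator breaks down on balls that shrink more slowly. He leaves open whether the difficulty lies with the estimator or with the problem.

We show that the breakdown can be avoided under a condition that is necessary for Park's own conclusion. Our results are as follows.

1. Park's conclusion holds for an estimator exactly when it is efficient and is unaffected by replacing each observation with probability $1/n$. Any such estimator can be converted into one that retains this conclusion, has bounded exponential moments, and has error $o_p(r_n)$ on larger balls of unknown radius $r_n$ (Theorem 3.1). The radii may go up to any preassigned sequence tending to zero.
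2. If the parameter is Hellinger differentiable, the new estimator attains the exact minimax constant at all these larger radii at once (Corollary 3.1).
3. If the original estimator is merely efficient, the same approximations hold with an extra error that a tuning constant makes arbitrarily small (Theorem 3.2).
4. The extra error cannot be removed in general (Proposition 4.1). Nor can $o_p(r_n)$ be replaced by any prescribed smaller order (Proposition 4.2).

The results extend to full, undominated balls whenever an efficient estimator approaches normality at some rate common to the model, however slow. In the symmetric location and two sample shift models, one estimator is optimal over full balls for all radii $n^{-1/2}\ll r_n\to0$, as well as in Park's sense.

The construction uses two known devices. The first is robust aggregation of an estimator over subsamples; see Minsker and Strawn (2017), Minsker (2022) and Passeggeri and Reid (2022). Our auxiliary Proposition 3.1 is a variation on that work. The second is the comparison of scales due to Lepski (1990), which has been used for an unknown contamination level, at the cost of a constant factor, by Minsker and Ndaoud (2020) and Jain et al. (2022). What is new here is that uniform normality at radius $n^{-1/2}$ makes this cost vanish, both for the variance and for the bias. Our estimator averages over all subsamples, and we make no claim about computation.

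Section 2 gives the minimax bounds and Sect. 3 the estimator and main results. Examples and counterexamples are in Sect. 4, and the main proofs are in Sect. 5.

## 2. Asymptotic minimax bound

Let $X_1,\dots,X_n$ be i.i.d. with values in $(\mathscr X,\mathscr C)$. The model $\mathscr P$ consists of laws with densities $f(\cdot,\theta,g)$ with respect to a $\sigma$-finite measure $\mu$, and $\theta(P)\in R^k$ is the parameter of $P$. We write $Ph=\int h\,dP$ and

$$H^2(P,Q)=\int(\sqrt p-\sqrt q)^2,$$

where $p,q$ are densities with respect to any dominating measure.

Throughout, $\mathscr Q$ is either the class of all probability measures or, as in Park (1991), the class of those dominated by $\mu$. Put

$$N(P,r)=\{Q\in\mathscr Q: H(Q,P)\le r\}.$$

We speak of *full balls* for the first choice of $\mathscr Q$.

Fix $P\in\mathscr P$ and write $\theta=\theta(P)$. Let $\psi$ be the efficient influence function at $P$, with $P\psi=0$ and finite nonsingular covariance $\Sigma$. In Park's notation, $\psi=I_*^{-1}l^*$ and $\Sigma=I_*^{-1}$. His functional is

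$$\theta_P(Q)=\theta+2\int\psi\sqrt p\,(\sqrt q-\sqrt p).\tag{2.1}$$

By the Cauchy–Schwarz inequality,

$$|\Sigma^{-1/2}(\theta_P(Q)-\theta_P(Q'))|\le2H(Q,Q').\tag{2.2}$$

Let $Z_*\sim N(0,\Sigma)$. Under the differentiability assumptions of Begun et al. (1983), Theorem 2.1 of Park (1991) states that for subconvex $l$,

$$\lim_{c\to\infty}\liminf_n\inf_{T_n}\sup_{Q\in N(P,cn^{-1/2})}E_Q\,l\big(\sqrt n(T_n-\theta_P(Q))\big)\ge E\,l(Z_*).\tag{2.3}$$

On larger balls the bias dominates, and we measure the error relative to the radius. Suppose that the data come from within distance $r$ of an unknown member $P'$ of the model, and put

$$\rho_n(T_n,r)=\sup_{P'\in\mathscr P\cap N(P,r)}\ \sup_{Q\in N(P',r)}E_Q\,l\big((T_n-\theta(P'))/r\big).$$

For this risk we use two conditions. The first is the usual meaning of the efficiency of $\psi$, and the second is Hellinger differentiability of the parameter.

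(E) Every $a^T\psi$, $a\in R^k$, is an $L^2(P)$-limit of functions $b$ for which there is a two-sided path $P_t\in\mathscr P$ with $\int(\sqrt{p_t}-\sqrt p-\frac12tb\sqrt p)^2=o(t^2)$.

(D) $\theta(P')-\theta_P(P')=o(H(P',P))$ as $H(P',P)\to0$ with $P'\in\mathscr P$.

The next bound is the familiar two-point bound for bias; compare Donoho and Liu (1988).

**Theorem 2.1.** *Assume* (E) *and* (D), *and let $l:R^k\to[0,\infty)$ be convex and symmetric. If $r_n\to0$, then*

$$\liminf_n\inf_{T_n}\rho_n(T_n,r_n)\ge\max_{|u|\le2}l(\Sigma^{1/2}u).\tag{2.4}$$

*Proof.* Take $b$ as in (E) with $Pb^2<4$. For small $r$ we have $H(P_{\pm r},P)\le r$, and (D) gives $\theta(P_{\pm r})=\theta\pm rP(\psi b)+o(r)$. Both $P'=P_r$ and $P'=P_{-r}$ may be paired with $Q=P$. By convexity and symmetry,

$$\rho_n(T_n,r)\ge l\big((\theta(P_r)-\theta(P_{-r}))/(2r)\big)\to l(P(\psi b))\qquad(r\to0).$$

For $|u|<2$ let $b\to u^T\Sigma^{-1/2}\psi$, so that $P(\psi b)\to\Sigma^{1/2}u$. Continuity of $l$ completes the proof. ∎

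We shall attain (2.3) and (2.4) with the same estimator.

## 3. Asymptotic minimax estimation

### 3.1. Preliminary estimator

We start from a sequence of estimators $T_n$, whose form is arbitrary. Consider the following conditions at $P$.

(A1) Under $P$, $\;T_n=\theta+n^{-1}\sum_{j=1}^n\psi(X_j)+o_p(n^{-1/2})$.

(A2) Let $Y_1,\dots,Y_n$ be i.i.d. $P$. Obtain $X_1,\dots,X_n$ by replacing each $Y_j$, independently with probability $1/n$, by an independent draw from $G_n$. For every sequence $G_n\in\mathscr Q$, $\;T_n(X)-T_n(Y)=o_p(n^{-1/2})$.

(M) For every $c$ and every sequence $Q_n\in N(P,cn^{-1/2})$, $\;\sqrt n(T_n-\theta_P(Q_n))\Rightarrow N(0,\Sigma)$ under $Q_n$.

Condition (A1) is ordinary efficiency. Condition (M), for dominated balls, is the conclusion of Theorem 3.1 of Park (1991). His one-step estimator therefore satisfies (M) under the assumptions of that theorem.

All our constructions are applied to each coordinate separately, so we describe them for $k=1$. Let $\zeta=\Phi-\frac12$, where $\Phi$ is the standard normal distribution function. For $m\le n$ put

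$$\Gamma_{n,m}(t)=\operatorname*{ave}_S\ \zeta\big(\sqrt m\,(T_m(X_S)-t)\big).\tag{3.1}$$

The average is over all ordered $m$-tuples $S$ of distinct indices from $\{1,\dots,n\}$. The function $\Gamma_{n,m}$ is continuous and decreases strictly from $\frac12$ to $-\frac12$. Denote its zero by $M_{n,m}$.

Condition (A2) can be secured by a condition that involves no contamination.

(A3) For a given sequence $a_m\to\infty$, the same at every point of the model, $E_P\,\zeta(\sqrt m(T_m-\theta))=O(1/a_m)$ in each coordinate.

The constant in (A3) may depend on $P$. The condition holds if the distribution function of each coordinate of $\sqrt m(T_m-\theta)$ approaches its normal limit uniformly at the rate $1/a_m$. We call $T$ *centered from $s$ on* if the expectation in (A3) vanishes for all $m\ge s$. This is so when $T_m-\theta$ has a symmetric law for $m\ge s$.

**Proposition 3.1.** *Let $T_n$ satisfy* (A1) *and* (A3) *at $P$. Choose integers $m_n \le n$ with $m_n\to\infty$, $n/m_n\to\infty$ and $n/m_n=o(a_{m_n}^2)$. Then $T_n'=M_{n,m_n}$ satisfies* (A1) *and* (A2) *at $P$ for full balls.*

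*Proof.* See Sect. 5.

Such integers exist. Take $m_n=\lceil n/b_n\rceil$ with $b_n=\max\{1,\min(\sqrt n,\inf_{m\ge\sqrt n}a_m)\}$.

We return to the three models considered by Park. In each, $g$ is an unknown absolutely continuous density with $I=\int\dot g^2/g<\infty$.

*Example 1* (one sample location model). The density is $g(x-\theta)$ with $g$ symmetric, and $\psi(x)=-I^{-1}(\dot g/g)(x-\theta)$.

*Example 2* (two sample shift model). The density is $g(x)g(y-\theta)$, and $\psi(x,y)=-I^{-1}\{(\dot g/g)(y-\theta)-(\dot g/g)(x)\}$.

*Example 3* (linear regression with symmetric errors). The density is $g(y-\theta^Tw(x))h(x)$, with $g$ symmetric, $h$ known, and $J=\int ww^Th$ finite and nonsingular. Here $\psi(x,y)=-(IJ)^{-1}w(x)(\dot g/g)(y-\theta^Tw(x))$.

In each example there are estimators satisfying (A1) at every point of the model; see Stone (1975), Beran (1974), Bickel (1982) and Park (1991, Sect. 4). Condition (E) holds along paths of shifts.

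### 3.2. Asymptotic minimax estimator

Fix $\kappa\in(0,1]$ and positive integers $s_n$, with $s_n\le n^{1/4}$ for large $n$. The *levels* are those of the numbers $s_n,4s_n,16s_n,\dots$ that do not exceed $n$. Write $[x]_a$ for the point of $[-a,a]$ nearest to $x$. Define recursively, along the levels,

$$D_{n,s_n}=[M_{n,s_n}]_{\log n},\qquad D_{n,4m}=D_{n,m}+[M_{n,4m}-D_{n,m}]_{\kappa/\sqrt m}.\tag{3.2}$$

Our estimator $\hat\theta_n$ is $D_{n,m}$ at the highest level. It follows the subsample estimates while they agree. Once they disagree, the remaining levels can move it only by a geometrically decreasing amount.

Call a sequence of radii *admissible* if $r_n\ge n^{-1/2}$ and $s_nr_n^2\to0$. Given any $\bar r_n\to0$, we can choose $s_n\to\infty$ so slowly that all radii between $n^{-1/2}$ and $\bar r_n$ are admissible. The estimator depends on neither $P$ nor $r_n$.

**Theorem 3.1.** *The sequence $T_n$ satisfies* (M) *at $P$ if and only if it satisfies* (A1) *and* (A2) *at $P$. Suppose that it does, and that $s_n\to\infty$. Then for all admissible $r_n$ and all $Q_n\in N(P,r_n)$ the following hold under $Q_n$.*

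(i) *If $r_n=O(n^{-1/2})$, then $\sqrt n(\hat\theta_n-\theta_P(Q_n))\Rightarrow N(0,\Sigma)$.*

(ii) *If $\sqrt n\,r_n\to\infty$, then $\hat\theta_n-\theta_P(Q_n)=o_p(r_n)$.*

(iii) *For every $\lambda>0$, $\;\limsup_nE_{Q_n}\exp\{\lambda|\hat\theta_n-\theta_P(Q_n)|/r_n\}<\infty$.*

*If in addition $T$ is centered at $P$ from $s$ on, the same is true with $s_n\equiv s$. In that case every sequence $n^{-1/2}\le r_n\to0$ is admissible.*

*Proof.* See Sect. 5.

**Corollary 3.1.** *Let $\hat\theta_n$ be as in Theorem* 3.1, *and let $0\le l(x)\le Ce^{C|x|}$ for some $C$.*

(a) *If $l$ is subconvex, then for every $c>0$,*

$$\sup_{Q\in N(P,cn^{-1/2})}E_Q\,l\big(\sqrt n(\hat\theta_n-\theta_P(Q))\big)\to E\,l(Z_*).$$

(b) *If* (E) *and* (D) *hold and $l$ is convex and symmetric, then for every admissible sequence with $\sqrt n\,r_n\to\infty$,*

$$\rho_n(\hat\theta_n,r_n)\to\max_{|u|\le2}l(\Sigma^{1/2}u).$$

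*Proof.* Consider sequences that nearly attain the suprema. By (iii), the losses are uniformly integrable. Part (a) follows from (i), since a subconvex function is continuous almost everywhere.

For (b), let $P_n'\in\mathscr P\cap N(P,r_n)$ and $Q_n\in N(P_n',r_n)\subset N(P,2r_n)$. By (ii) and (D),

$$(\hat\theta_n-\theta(P_n'))/r_n=(\theta_P(Q_n)-\theta_P(P_n'))/r_n+o_p(1).$$

By (2.2), the first term on the right lies in $\{\Sigma^{1/2}u:|u|\le2\}$. This gives the upper bound, and Theorem 2.1 gives the lower bound. ∎

For squared Euclidean error, the minimax risk in (b) is thus $4\lambda_{\max}(\Sigma)r_n^2(1+o(1))$ before normalization. Adaptation to the radius costs nothing to first order.

*Remark 1.* Since $\hat\theta_n$ itself satisfies (M), no weaker assumption could give the conclusion of Theorem 3.1. An estimator with properties (i)–(iii) at every $P\in\mathscr P$, up to a given $\bar r_n\to0$, exists if and only if some estimator satisfies (A1) and (A2) at every $P\in\mathscr P$.

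*Remark 2.* If one estimator satisfies (i) and (ii) at every $P\in\mathscr P$ for *all* $r_n\to0$, then (D) holds at every $P$. Indeed, let $P_i\in\mathscr P$ with $0<h_i=H(P_i,P)\to0$. By consistency at $P_i$, we can choose increasing $n_i$ with $\sqrt{n_i}\,h_i\to\infty$ and $\hat\theta_{n_i}-\theta(P_i)=o_p(h_i)$ under $P_i$. Comparison with (ii) gives $\theta(P_i)-\theta_P(P_i)=o(h_i)$.

The preassigned bound on the radii therefore cannot be dropped in general. For densities with finite third moment, the sample mean satisfies (A1) and, by the Berry–Esseen theorem, (A3). Yet the mean is not even Hellinger continuous.

When (A2) is not available, the same estimator still comes arbitrarily close.

**Theorem 3.2.** *Suppose only that $T_n$ satisfies* (A1) *at $P$, and let $s_n\to\infty$. Then $\hat\theta_n$ satisfies* (A1). *For admissible $r_n$ and $Q_n$ in the full ball $N(P,r_n)$, statement* (iii) *holds. Moreover, there is a constant $C$, depending only on $\Sigma$, with the following properties.*

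(i′) *If $r_n=cn^{-1/2}$, then on a suitable probability space*

$$\sqrt n(\hat\theta_n-\theta_P(Q_n))=Z_n+E_n,\qquad Z_n\Rightarrow N(0,\Sigma),\qquad|E_n|\le C\sqrt{\kappa K_n}+o_p(1),$$

*where $K_n\ge0$ and $EK_n\le4c^2$.*

(ii′) *If $\sqrt n\,r_n\to\infty$, then $Q_n^n\{|\hat\theta_n-\theta_P(Q_n)|>C\sqrt\kappa\,r_n\}\to0$.*

*Proof.* See Sect. 5.

Letting $\kappa\to0$ in (i′) shows that, for bounded subconvex losses, the bound (2.3) is sharp over full balls in every model that has an efficient estimator. Proposition 4.1 shows that property (M) may nevertheless be unattainable.

## 4. Examples (continued)

In Sects. 4.1–4.3 we start from any $T_n$ satisfying (A1) throughout the model, with $T_0=0$. We modify it to an estimator $T_n^\dagger$ that still satisfies (A1) and obeys

$$T_n^\dagger(\pi X_1,\dots,\pi X_n)=2\theta-T_n^\dagger(X_1,\dots,X_n)\tag{4.1}$$

for a map $\pi$ that preserves $P$. Then $T^\dagger$ is centered. Since $\zeta$ is odd, the estimator $T'_n$ obtained from $T^\dagger$ by Proposition 3.1 also obeys (4.1). It is therefore centered and satisfies (A1) and (A2).

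We apply Theorem 3.1 to $T'$ with constant $s_n$. This gives (i)–(iii) over full balls for every sequence $n^{-1/2}\le r_n\to0$. By Remark 2, (D) holds, so both parts of Corollary 3.1 apply.

### 4.1. Example 1 (continued)

Put $\bar T_n=X_1+T_{n-1}(X_2-X_1,\dots,X_n-X_1)$. Given $X_1$, the differences are a sample from the member $(\theta-X_1,g)$ of the model. Its influence function at $X_j-X_1$ equals $\psi(X_j)$. Applying (A1) conditionally, and then dominated convergence, shows that $\bar T_n$ satisfies (A1).

The same is then true of $T_n^\dagger=\frac12\{\bar T_n(X)-\bar T_n(-X)\}$. This estimator is odd and translation equivariant, so (4.1) holds with $\pi x=2\theta-x$.

Thus one estimator has mean squared error $(nI)^{-1}(1+o(1))$ about $\theta_P(Q)$, uniformly on balls of radius $cn^{-1/2}$. It also attains the minimax mean squared error $4r_n^2I^{-1}(1+o(1))$ whenever $n^{-1/2}\ll r_n\to0$.

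### 4.2. Example 2 (continued)

Put

$$\bar T_n=Y_1-X_1+T_{n-1}\big((X_j-X_1,Y_j-Y_1)_{j\ge2}\big).$$

Given the first pair, the shifted pairs come from the member $(\theta-Y_1+X_1,\ g(\cdot+X_1))$ of the model. So (A1) follows as before, and it passes to $T_n^\dagger=\frac12\{\bar T_n(X,Y)-\bar T_n(Y,X)\}$. Now (4.1) holds with $\pi(x,y)=(y-\theta,x+\theta)$.

### 4.3. Example 3 (continued)

Let $\nu$ be the first index at which $w(X_1),\dots,w(X_\nu)$ span $R^k$. Since $J$ is nonsingular, $\nu$ has a geometrically decreasing tail. Let $V$ be the least squares estimator from the first $\nu$ observations. Put

$$\bar T_n=V+T_{n-\nu}\big((X_j,Y_j-V^Tw(X_j))_{j>\nu}\big)$$

if $\nu\le n$, and $\bar T_n=0$ otherwise. Conditioning on the first $\nu$ observations gives (A1). It passes to $T_n^\dagger=\frac12\{\bar T_n(X,Y)-\bar T_n(X,-Y)\}$.

With $\pi(x,y)=(x,2\theta^Tw(x)-y)$, identity (4.1) holds on the $\pi$-invariant event $\{\nu\le n\}$. Hence (A3) holds with $a_m=m$, and Theorem 3.1 applies over full balls with any $s_n\to\infty$, $s_n\le n^{1/4}$.

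If $\nu=k$ almost surely, then (4.1) holds almost surely for $n\ge k$. In that case choose $m_n\ge k$ for $n\ge k$ and take $s_n\equiv k$. All the conclusions stated after (4.1) then hold.

### 4.4. Two limitations

Efficiency alone does not imply that (M) can be achieved. The following result is an asymptotic relative of the impossibility theorem of Devroye et al. (2016) for mean estimators valid at several confidence levels.

**Proposition 4.1.** *Let $\mathscr P$ consist of all Lebesgue densities on $R$ with finite variance, let $\theta(P)$ be the mean, and let $\psi(x)=x-\theta$. The sample mean satisfies* (A1) *at every $P$. No estimator satisfies* (M) *at every $P$, even for dominated balls.*

*Proof.* Suppose that $T_n$ does. The set $\mathscr P$ is complete for the distance $\int(1+x^2)|p-p'|\,dx$, and $\theta(\cdot)$ is continuous. By Fatou's lemma the sets

$$F_L=\{P:\ P^n(\sqrt n|T_n-\theta(P)|>L)\le\tfrac14\text{ for all }n\ge L\},\qquad L=1,2,\dots,$$

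are closed. They cover $\mathscr P$ by (M). By Baire's theorem, some $F_L$ contains a ball, with center $P$ and radius $2\eta^2$, say.

Let $Q_n=(1-c/n)P+(c/n)G_n$, where $G_n$ is uniform on $[x_n,x_n+1]$ and $x_n=\eta\sqrt{n/c}$. The distance from $Q_n$ to $P$ is at most $\eta^2+o(1)$, so $Q_n\in F_L$ for large $n$. Also $\sqrt n(\theta(Q_n)-\theta(P))\to\eta\sqrt c$.

On the other hand, $H^2(Q_n,P)\le2c/n$. In the notation of Lemma 5.1 below, $|Q_n\psi_n|\le|P\psi_n|+cL_n/n=o(n^{-1/2})$. That lemma gives $\theta_P(Q_n)=\theta(P)+o(n^{-1/2})$. By (M),

$$\sqrt n(T_n-\theta(Q_n))\Rightarrow Z_*-\eta\sqrt c\quad\text{under }Q_n.$$

For large $c$ this contradicts $Q_n\in F_L$. ∎

The order of the error in (ii) cannot be improved either, even if $P$ is known. The proof uses the standard device of fine random perturbations, as in Ritov and Bickel (1990).

**Proposition 4.2.** *Let $r_n$ and $\delta_n$ be positive and tend to zero. There is a $P$ in Example* 1 *such that, for all estimators $T_n$,*

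$$\limsup_n\sup_{Q\in N(P,r_n)}Q^n\{|T_n-\theta_P(Q)|>\delta_nr_n\}\ge\tfrac12.$$

*Proof.* Choose increasing $n_i$ with $\sum_i(\delta_{n_i}+r_{n_i}^2)\le1$, and disjoint open intervals $A_i\subset(0,1)$ of lengths $r_{n_i}^2$. Put

$$\beta=\sum_i\delta_{n_i}^{1/2}r_{n_i}^{-1}1_{A_i},\qquad g(x)\propto\exp\Big(-|x|-\int_0^{|x|}\beta\Big),\qquad\theta=0.$$

Then $\int\beta\le\frac12$ and $\int\beta^2\le1$. Hence $I<\infty$, and $\frac19\le g\le1$ on $(0,1)$. On $A_i$ the function $\psi$ has the constant value $\psi_{A_i}=(1+\delta_{n_i}^{1/2}/r_{n_i})/I$.

Fix $i$ and write $n=n_i$. Split $A_i$ into $L$ pairs of cells, all of equal $P$-probability. For $\omega\in\{-1,1\}^L$, let $Q_\omega$ double the density on the cell of each pair selected by $\omega$, and set it to zero on the other cell. Then $H^2(Q_\omega,P)=(2-\sqrt2)P(A_i)\le r_n^2$, and

$$\theta_P(P)-\theta_P(Q_\omega)=(2-\sqrt2)\psi_{A_i}P(A_i)\ge(2-\sqrt2)\delta_n^{1/2}r_n/(9I).$$

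This difference does not depend on $\omega$, and it exceeds $2\delta_nr_n$ for large $i$.

The average of the measures $Q_\omega^n$ coincides with $P^n$ on the set where no pair of cells contains two observations. Their total variation distance is therefore at most $n^2/L$. So the error probability under $P$ and the average error probability under the $Q_\omega$ add up to at least $1-n^2/L$. Let $L\to\infty$. ∎

Taking $\delta_n=(\sqrt n\,r_n)^{-1/2}$ shows that, for any given radii with $\sqrt n\,r_n\to\infty$, no estimator has the normal limit in (i) throughout Example 1. This settles both sides of Park's question. The $n^{-1/2}$ normal approximation is inherently lost on larger balls, but first order optimality is not.

## 5. Proofs of the main results

By dominated convergence and a diagonal argument, there are constants $L_n\to\infty$ with

$$L_n=o(\sqrt n),\qquad P\big(|\psi|^21\{|\psi|>L_n\}\big)=o(L_n^2/n).$$

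Put

$$\psi_n=\psi1\{|\psi|\le L_n\},\qquad\theta_n^*=\theta+n^{-1}\sum_{j=1}^n\psi_n(X_j).$$

Then $nP(|\psi|>L_n)\to0$ and $P\psi_n=o(n^{-1/2})$. These objects depend on $P$ and are used only in the proofs.

**Lemma 5.1.** *Let $H(Q_n,P)=O(n^{-1/2})$. Then*

$$Q_n\psi_n=\theta_P(Q_n)-\theta+o(n^{-1/2}),\qquad\operatorname{Cov}_{Q_n}(\psi_n)\to\Sigma,\tag{5.1}$$

*and $\sqrt n(\theta_n^*-\theta_P(Q_n))\Rightarrow N(0,\Sigma)$ under $Q_n$. If $m\le n$ and $n/m$ is bounded, then $m^{-1/2}\sum_{j\le m}(\psi_m-\psi_n)(X_j)=o_p(1)$ under $Q_n$.*

*Proof.* With $d=\sqrt{q_n}-\sqrt p$ we have

$$Q_n\psi_n=P\psi_n+2\int\psi_n\sqrt p\,d+\int\psi_nd^2.$$

The first and last terms are $o(n^{-1/2})$. Replacing $\psi_n$ by $\psi$ in the middle term also costs $o(n^{-1/2})$. Moreover,

$$\|\psi_n\sqrt{q_n}-\psi\sqrt p\|_2\le L_n\|d\|_2+(P|\psi_n-\psi|^2)^{1/2}\to0.$$

This proves (5.1). Lindeberg's theorem applies because $L_n=o(\sqrt n)$.

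In the last sum, every term is $o(\sqrt m)$ uniformly. The expected number of nonzero terms is bounded, because $Q_n(A)\le2P(A)+2H^2(Q_n,P)$ for every set $A$. ∎

For a class $\mathscr F$ of laws containing $P$, say that $T$ is *linear on $\mathscr F$* if, for all $c,\varepsilon>0$,

$$\sup\{Q^n(\sqrt n|T_n-\theta_n^*|>\varepsilon):\ Q\in\mathscr F,\ H(Q,P)\le cn^{-1/2}\}\to0.$$

**Lemma 5.2.** (a) *The following are equivalent:* (A1) *and* (A2); *condition* (M); *linearity on $\mathscr Q$.*

(b) *Condition* (A1) *implies linearity on $\mathscr F_0=\{Q:Q\le6P\}$.*

*Proof.* Write $\chi^2(Q,Q')=\int(q-q')^2/q'$. By the Cauchy–Schwarz inequality,

$$Q^n(A)\le(1+\chi^2(Q,Q'))^{n/2}\,Q'^{\,n}(A)^{1/2}.\tag{5.2}$$

Note also that (A1) is equivalent to $T_n-\theta_n^*=o_p(n^{-1/2})$ under $P$. For $Q\le6P$ we have $\chi^2(Q,P)\le(1+\sqrt6)^2H^2(Q,P)$, so (b) follows from (5.2).

*Conditions* (A1) *and* (A2) *versus linearity.* In (A2), the $X_j$ are i.i.d. with law $\tilde Q_n=(1-1/n)P+G_n/n$, which lies in $N(P,\sqrt{2/n})$. The number of replacements is $O_p(1)$, so $\theta_n^*(X)-\theta_n^*(Y)=O_p(L_n/n)=o_p(n^{-1/2})$. Thus (A1) and (A2) together say precisely that $T_n-\theta_n^*=o_p(n^{-1/2})$ under every such sequence $\tilde Q_n$. In particular, linearity on $\mathscr Q$ implies them.

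Conversely, let $Q_n\in\mathscr Q$ with $0<h=H(Q_n,P)\le cn^{-1/2}$; the case $h=0$ is covered by (A1). Put $d=\sqrt{q_n}-\sqrt p$, and let $G_n$ have density $z=d^2/h^2$. Then $G_n\in\mathscr Q$, and $\tilde q_n\ge p/2+d^2/c^2$ for $n\ge2$. Hence

$$(q_n-p)^2\le d^2(2d^2+8p)\le(2c^2+16)\,d^2\tilde q_n,$$

$$\int\frac{(p-\tilde q_n)^2}{\tilde q_n}\le\frac1{n^2}\int\frac{p^2+z^2}{\tilde q_n}\le\frac{2+n}{n^2}.$$

So $\chi^2(Q_n,\tilde Q_n)=O(1/n)$. By (5.2), the approximation of $T_n$ by $\theta_n^*$ passes from $\tilde Q_n$ to $Q_n$.

*Condition* (M) *versus linearity.* Linearity implies (M) by Lemma 5.1. For the converse we use the argument behind Hájek's convolution theorem; compare van der Vaart (1998, Lemma 25.23). Let $Q_n\in N(P,cn^{-1/2})$ and put

$$\bar\psi_n=\psi_n-Q_n\psi_n,\qquad\Delta_n=n^{-1/2}\sum_j\bar\psi_n(X_j),\qquad W_n=\sqrt n(T_n-\theta_P(Q_n)).$$

For $a\in R^k$ and large $n$, define $dQ_n^a=(1+n^{-1/2}a^T\bar\psi_n)\,dQ_n$. This law is in $\mathscr Q$, at distance $O(n^{-1/2})$ from $P$. Applying (5.1) to both sequences gives $\sqrt n(\theta_P(Q_n^a)-\theta_P(Q_n))\to\Sigma a$. By (M), $W_n\Rightarrow N(\Sigma a,\Sigma)$ under $Q_n^a$.

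Since $\sup|\bar\psi_n|=o(\sqrt n)$, the log likelihood ratio of the two product measures is $a^T\Delta_n-\frac12a^T\Sigma a+o_p(1)$ under $Q_n$. Let $(W,\Delta)$ be any subsequential weak limit of $(W_n,\Delta_n)$ under $Q_n$. Both marginals are $N(0,\Sigma)$. By Le Cam's third lemma,

$$E\big[W\exp(a^T\Delta-\tfrac12a^T\Sigma a)\big]=\Sigma a.$$

Differentiation at $a=0$ gives $EW\Delta^T=\Sigma$, so $E|W-\Delta|^2=0$. Hence $W_n-\Delta_n=o_p(1)$. By (5.1), this is linearity. ∎

The remaining arguments concern one coordinate at a time. Joint normality will come from the approximation by $\theta_n^*$, and joint exponential moments from Hölder's inequality. We therefore take $k=1$ and write $\sigma^2=\Sigma$ and $v=\sqrt{1+\sigma^2}$. For a standard normal $\xi$,

$$E\,\zeta(u+\sigma\xi)=\zeta(u/v).$$

Define

$$\Lambda_{n,m}(t,\eta)=\min\{\Gamma_{n,m}(t-\eta/\sqrt m),\ -\Gamma_{n,m}(t+\eta/\sqrt m)\}.$$

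We use three facts that follow directly from (3.1).

- If $\Lambda_{n,m}(t,\eta)>0$, then $|M_{n,m}-t|<\eta/\sqrt m$.
- If $|t'-t|\le\eta/\sqrt m$, then $\Lambda_{n,m}(t',2\eta)\ge\Lambda_{n,m}(t,\eta)$.
- Changing $K$ observations changes $\Gamma_{n,m}$, and hence $\Lambda_{n,m}$, by at most $Km/n$. Indeed, each index occurs in a fraction $m/n$ of the tuples.

We also use the inequality of Hoeffding (1963). If $U$ is a $U$-statistic of order $m$ in $n$ i.i.d. variables, with kernel in an interval of length one, then

$$\Pr(U-EU\le-\delta)\le e^{-2\lfloor n/m\rfloor\delta^2}\le e^{-\delta^2n/m}.\tag{5.3}$$

In Lemmas 5.3 and 5.4 we make the following assumptions. The sequence $T$ is linear on $\mathscr F$. The radii $r_n$ are admissible, and $Q_n\in\mathscr F$ with $H(Q_n,P)\le r_n$. Either $s_n\to\infty$, or $s_n\equiv s$ and $T$ is centered from $s$ on.

**Lemma 5.3.** *For all $\gamma,\eta>0$ there is $\delta\in(0,\frac13\zeta(\eta/v)]$ such that, for large $n$ and every level $m^*\le\gamma/r_n^2$,*

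$$Q_n^n\{\Lambda_{n,m}(\theta_P(Q_n),\eta)\le\delta\text{ for some level }m\le m^*\}\le C_\delta\,e^{-\delta^2n/m^*}.\tag{5.4}$$

*Here $C_\delta$ depends only on $\delta$. If $s_n\to\infty$, one may take $\delta=\frac13\zeta(\eta/v)$.*

*Proof.* Linearity and Lemma 5.1 give, for each $u$, as $m\to\infty$,

$$\sup_{Q\in\mathscr F,\ mH^2(Q,P)\le\gamma}\big|E_Q\,\zeta\big(\sqrt m(T_m-\theta_P(Q))+u\big)-\zeta(u/v)\big|\to0.\tag{5.5}$$

So there is $m_0$ such that both $U$-statistics in $\Lambda_{n,m}(\theta_P(Q_n),\eta)$ have expectation at least $\frac23\zeta(\eta/v)$ whenever $m_0\le m\le\gamma/r_n^2$. If $s_n\to\infty$, this covers all levels up to $\gamma/r_n^2$ for large $n$.

In the centered case, finitely many levels $m<m_0$ remain. For each of them the two expectations converge to $\pm E_P\,\zeta(\sqrt m(T_m-\theta)\pm\eta)$. These limits are positive, because $T_m$ is centered and $\zeta$ is strictly increasing.

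In either case all the expectations are at least $2\delta$ for a suitable $\delta$. By (5.3), the probability in (5.4) is at most

$$2\sum_{i\ge0}\exp(-\delta^24^in/m^*).$$

Since $n/m^*\ge1$, this is at most $C_\delta e^{-\delta^2n/m^*}$. ∎

**Lemma 5.4.** *Suppose that $r_n\le cn^{-1/2}$. For every $\eta>0$ there is $\delta>0$ such that*

$$Q_n^n\{\Lambda_{n,m}(\theta_n^*,\eta)>\delta\text{ for all levels }m\}\to1.$$

*If $s_n\to\infty$, one may take $\delta=\frac13\zeta(\eta/(2v))$.*

*Proof.* Take $\delta$ from Lemma 5.3, applied with $\gamma=c^2$ and $\eta/2$. Fix $B>1$. The probability that the inequality fails at some level $m\le n/B$ is at most

$$C_\delta e^{-\delta^2B}+Q_n^n\{\sqrt n|\theta_n^*-\theta_P(Q_n)|>\eta\sqrt B/2\}.$$

By Lemma 5.1, the upper limit of this bound tends to zero as $B\to\infty$.

Only a bounded number of levels exceed $n/B$. Passing to subsequences, it suffices to consider $m=m(n)$ with $m/n\to\tau\in(0,1]$. Let $S,S'$ be independent uniform $m$-tuples, independent of the data. By linearity and the last part of Lemma 5.1,

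$$\sqrt m\,(T_m(X_S)-\theta_n^*)=V_S+o_p(1),\qquad V_S=m^{-1/2}\sum_{j=1}^n\big(1_S(j)-m/n\big)\big(\psi_n(X_j)-Q_n\psi_n\big).$$

Given $S$ and $S'$, the variances of $V_S$ and $V_{S'}$ tend to $(1-\tau)\sigma^2$. Their covariance is

$$m^{-1}\big(|S\cap S'|-m^2/n\big)\operatorname{Var}_{Q_n}\psi_n,$$

which tends to zero in probability. By Lindeberg's theorem, $V_S$ and $V_{S'}$ converge jointly to independent $N(0,(1-\tau)\sigma^2)$ variables.

Now $\Gamma_{n,m}(\theta_n^*-u/\sqrt m)$ is the conditional expectation, given the data, of $\zeta(\sqrt m(T_m(X_S)-\theta_n^*)+u)$. Its first two moments therefore converge to those of the constant $\zeta(u/\sqrt{1+(1-\tau)\sigma^2})$. Taking $u=\pm\eta$, we see that $\Lambda_{n,m}(\theta_n^*,\eta)$ converges in probability to a number at least $\zeta(\eta/v)>\delta$. ∎

**Lemma 5.5.** *Let $m^*$ be a level and let $|t|+1\le\log n$. Suppose that $\Lambda_{n,m}(t,\kappa/2)>0$ at all levels $m\le m^*$. Then $D_{n,m^*}=M_{n,m^*}$ and $|\hat\theta_n-t|\le3\kappa/\sqrt{m^*}$.*

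*Proof.* At these levels $|M_{n,m}-t|<\kappa/(2\sqrt m)$. Hence $|M_{n,s_n}|\le\log n$, and $|M_{n,4m}-M_{n,m}|<\kappa/\sqrt m$ for $4m\le m^*$. So no clipping occurs in (3.2) up to level $m^*$. The later increments add up to at most $2\kappa/\sqrt{m^*}$ in absolute value. ∎

*Proof of Theorem 3.1.* The equivalence is Lemma 5.2(a), which also lets us take $\mathscr F=\mathscr Q$.

(i) Apply Lemma 5.4 with $\eta=\kappa/2$, and Lemma 5.5 with $t=\theta_n^*$. With probability tending to one, $\hat\theta_n=M_{n,m}$ for the highest level $m>n/4$. Lemma 5.4 with arbitrary $\eta$ then gives

$$\hat\theta_n=\theta_n^*+o_p(n^{-1/2}).\tag{5.6}$$

Lemma 5.1 completes the proof of (i).

(ii) Fix $\gamma>0$, and let $m^*$ be the largest level not exceeding $\gamma/r_n^2$. For large $n$ we have $s_n\le\gamma/r_n^2\le n$, so $m^*>\gamma/(4r_n^2)$. Also $n/m^*\to\infty$. By (5.4) with $\eta=\kappa/2$, and Lemma 5.5,

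$$Q_n^n\{|\hat\theta_n-\theta_P(Q_n)|>6\kappa r_n/\sqrt\gamma\}\to0.\tag{5.7}$$

Since $\gamma$ may be arbitrarily large, (ii) follows.

(iii) We need (5.4) only for $\eta=\kappa/2$ and one $\gamma\le1$. Let $\bar m$ be the largest level not exceeding $\gamma/r_n^2$. Put $R=|\hat\theta_n-\theta_P(Q_n)|/r_n$ and $A=6/\sqrt\gamma$. For every level $m^*=4^{-i}\bar m$, $i\ge0$, Lemma 5.5 and (5.4) give

$$Q_n^n(R>A2^i)\le C_\delta e^{-\delta^2n/m^*}\le C_\delta e^{-\delta^24^i}.$$

At the lowest level the middle expression is at most $C_\delta\exp(-\delta^2n^{3/4})$. We always have $|\hat\theta_n|\le\log n+2$, so $R\le\sqrt n(\log n+O(1))$. Therefore

$$E_{Q_n}e^{\lambda R}\le e^{\lambda A}+C_\delta\sum_{i\ge0}e^{\lambda A2^{i+1}-\delta^24^i}+C_\delta e^{\lambda\sqrt n(\log n+O(1))-\delta^2n^{3/4}}.$$

The series converges and the last term tends to zero. ∎

*Proof of Theorem 3.2.* By Lemma 5.2(b), Lemmas 5.3 and 5.4 hold with $\mathscr F=\mathscr F_0$. Hence so does (5.6). Taking $Q_n=P$ shows that $\hat\theta_n$ satisfies (A1).

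For general $Q_n$, put $A_n=\{q_n\le4p\}$, $\epsilon_n=Q_n(A_n^c)$ and $Q_n^\circ=Q_n(\cdot\mid A_n)$. On $A_n^c$ we have $\sqrt{q_n}-\sqrt p>\sqrt{q_n}/2>\sqrt p$. Thus

$$\epsilon_n\le4r_n^2,\qquad P(A_n^c)\le r_n^2.$$

For large $n$ it follows that $Q_n^\circ\in\mathscr F_0$. Since $H^2(Q_n^\circ,Q_n)\le2\epsilon_n$, also $H(Q_n^\circ,P)\le4r_n$. By (2.1),

$$\theta_P(Q_n)-\theta=\sqrt{1-\epsilon_n}\,(\theta_P(Q_n^\circ)-\theta)+2\int_{A_n^c}\psi\sqrt{pq_n}.$$

The last term is at most $4r_n(P\psi^21_{A_n^c})^{1/2}=o(r_n)$ in absolute value. Therefore

$$\theta_P(Q_n)-\theta_P(Q_n^\circ)=o(r_n).\tag{5.8}$$

Take $\gamma=\frac1{16}\zeta(\kappa/(2v))$. Since $\zeta(x)\ge x/3$ on $[0,\frac12]$, we have $\gamma\ge\kappa/(96v)$. For $m\le\gamma/r_n^2$, the $m$-fold products of $Q_n$ and $Q_n^\circ$ differ by at most $m\epsilon_n\le4\gamma$ in total variation. Combine this with (5.8), and with (5.5) for $Q_n^\circ$. Under $Q_n$, both $U$-statistics in $\Lambda_{n,m}(\theta_P(Q_n),\kappa/2)$ then have expectation at least

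$$\zeta(\kappa/(2v))-4\gamma-o(1)=\tfrac34\zeta(\kappa/(2v))-o(1),$$

uniformly over the levels $m\le\gamma/r_n^2$. As in Lemma 5.3, this gives (5.4) for this $\gamma$ and $\eta=\kappa/2$. The proof of (iii) now applies unchanged. So does (5.7), which gives (ii′) with the bound $60\sqrt{v\kappa}\,r_n$.

For (i′), let $Y_1,\dots,Y_n$ be i.i.d. $Q_n^\circ$. Replace each, independently with probability $\epsilon_n$, by a draw from $Q_n(\cdot\mid A_n^c)$. The result $X$ is a sample from $Q_n$, and the number $K_n$ of replacements has mean at most $4c^2$. Put

$$Z_n=\sqrt n(\theta_n^*(Y)-\theta_P(Q_n)),\qquad E_n=\sqrt n(\hat\theta_n(X)-\theta_n^*(Y)).$$

By Lemma 5.1 and (5.8), $Z_n\Rightarrow N(0,\Sigma)$. On $\{K_n=0\}$ we have $E_n=o_p(1)$ by (5.6).

Next apply Lemma 5.4 to $Y$, with $\eta=\kappa/2$ and $\delta=\frac13\zeta(\kappa/(4v))\ge\kappa/(36v)$. With probability tending to one, the statistics computed from $X$ satisfy

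$$\Lambda_{n,m}(\theta_n^*(Y),\kappa/2)>\delta-K_nm/n\quad\text{at all levels.}$$

On $\{K_n\ge1\}$, let $m^*$ be the largest level not exceeding $\delta n/K_n$. With probability tending to one it exists, and it then exceeds $\delta n/(4K_n)$. Lemma 5.5 gives

$$|E_n|\le6\kappa\sqrt{K_n/\delta}\le36\sqrt{v\kappa K_n}.\qquad∎$$

*Proof of Proposition 3.1.* Write $m=m_n$, $b=n/m$, $W=\sqrt m(T_m-\theta)$ and $d=E\,\zeta'(\sigma\xi)>0$. Let $U$ and $U'$ be the $U$-statistics with kernels $\zeta(W)$ and $\zeta'(W)$. By Taylor's formula,

$$|\Gamma_{n,m}(\theta+u/\sqrt n)-U+uU'/\sqrt b|\le u^2/b.$$

Under $P$, condition (A1) and (5.3) give $U'\to d$ in probability. Condition (A3) gives $\sqrt b\,EU\to0$.

Let $h$ be the symmetrization of $\zeta(W)$, and let $h_1(x)=E(h\mid X_1=x)-Eh$. In the orthogonal decomposition of Hoeffding (1948), let $e_i$ be the variance of the canonical kernel of order $i$. Then

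$$\operatorname{Var}h=\sum_{i=1}^m\binom mie_i,\qquad\operatorname{Var}\Big(U-\frac mn\sum_jh_1(X_j)\Big)=\sum_{i=2}^m\binom mi^2\binom ni^{-1}e_i.$$

Since $\binom mi/\binom ni\le b^{-i}$, the second variance is at most $b^{-2}$. Hence

$$\sqrt b\,U=n^{-1/2}\sum_j\sqrt m\,h_1(X_j)+o_p(1).$$

We claim that $\sqrt m\,h_1\to d\psi$ in $L^2(P)$. Let $\tilde h=\zeta(m^{-1/2}\sum_{j\le m}\psi(X_j))$, with first projection $\tilde h_1$. By (A1),

$$mP(h_1-\tilde h_1)^2\le\operatorname{Var}(h-\tilde h)\to0.$$

Put $F_m(y)=E\,\zeta(y+m^{-1/2}\sum_{j=2}^m\psi(X_j))$. The function $\sqrt m\,\tilde h_1$ is obtained by subtracting the mean from

$$\sqrt m\,\{F_m(\psi(x)/\sqrt m)-F_m(0)\}.$$

This expression is bounded by $|\psi(x)|$ and tends pointwise to $d\psi(x)$. The claim follows by dominated convergence.

We have shown that, uniformly for bounded $u$,

$$\sqrt b\;\Gamma_{n,m}(\theta+u/\sqrt n)=d\Big(n^{-1/2}\sum_j\psi(X_j)-u\Big)+o_p(1).\tag{5.9}$$

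Replacing $K=O_p(1)$ observations by arbitrary values changes the left side by at most $K/\sqrt b=o_p(1)$. So (5.9) also holds after the replacement, with the original observations on the right. Since $\Gamma_{n,m}$ is decreasing, its zero equals $\theta+n^{-1}\sum_j\psi(X_j)+o_p(n^{-1/2})$ both before and after the replacement. This proves (A1) and (A2). ∎

## References

Baraud, Y., Birgé, L., Sart, M.: A new method for estimation and model selection: ρ-estimation. Invent. Math. **207**, 425–517 (2017)

Begun, J.M., Hall, W.J., Huang, W., Wellner, J.A.: Information and asymptotic efficiency in parametric-nonparametric models. Ann. Stat. **11**, 432–452 (1983)

Beran, R.: Asymptotically efficient adaptive rank estimates in location models. Ann. Stat. **2**, 63–74 (1974)

Beran, R.: Efficient robust estimates in parametric models. Z. Wahrscheinlichkeitstheor. Verw. Geb. **55**, 91–108 (1981)

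Bickel, P.J.: On adaptive estimation. Ann. Stat. **10**, 647–671 (1982)

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I.: Sub-Gaussian mean estimators. Ann. Stat. **44**, 2695–2725 (2016)

Donoho, D.L., Liu, R.C.: The "automatic" robustness of minimum distance functionals. Ann. Stat. **16**, 552–586 (1988)

Hoeffding, W.: A class of statistics with asymptotically normal distribution. Ann. Math. Stat. **19**, 293–325 (1948)

Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)

Jain, A., Orlitsky, A., Ravindrakumar, V.: Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453 (2022)

Kitamura, Y., Otsu, T., Evdokimov, K.: Robustness, infinitesimal neighborhoods, and moment restrictions. Econometrica **81**, 1185–1201 (2013)

Klaassen, C.A.J.: Consistent estimation of the influence function of locally asymptotically linear estimators. Ann. Stat. **15**, 1548–1562 (1987)

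Lepski, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1990)

Minsker, S.: U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842 (2022)

Minsker, S., Ndaoud, M.: Robust and efficient mean estimation: an approach based on the properties of self-normalized sums. arXiv:2006.01986 (2020)

Minsker, S., Strawn, N.: Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658 (2017)

Park, B.U.: Asymptotic minimax estimation in semiparametric models. Probab. Th. Rel. Fields **88**, 107–120 (1991)

Passeggeri, R., Reid, N.: A universal robustification procedure. arXiv:2206.06998 (2022)

Rieder, H.: Robust asymptotic statistics. New York: Springer 1994

Ritov, Y., Bickel, P.J.: Achieving information bounds in non and semiparametric models. Ann. Stat. **18**, 925–938 (1990)

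Sart, M.: Robust estimation on a parametric model via testing. Bernoulli **22**, 1617–1670 (2016)

Stone, C.J.: Adaptive maximum likelihood estimators of a location parameter. Ann. Stat. **3**, 267–284 (1975)

van der Vaart, A.W.: Asymptotic statistics. Cambridge: Cambridge University Press 1998
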